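# The Best Activation for Inverting Maps with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks which activation function makes nets with a single hidden layer best at inverting maps, and which maps such nets can then invert. The positive results show that the answer is not the threshold. An explicit bounded activation, discontinuous at just one point, inverts every map that has approximate inverses with finitely many points of discontinuity. These maps include a polynomial map of the plane on which thresholds, and all other usual activations, fail. The negative results show that one generically cannot do better: for almost every proper smooth map $\mathbb R^m\to\mathbb R^n$ with $n\ge2$ and $m<2n$, nets built from arbitrary measurable activations succeed only when such inverses exist. They also show that no measurable activation allows one hidden layer to approximate a complex square root, or to stabilize every controllable system.

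### 1.1 Inversion Problems

In inverse kinematics and in feedback design, one is given a map $f$ from actions to outcomes, and wants a rule $\phi$ such that $f(\phi(x))$ is close to $x$ for every desired outcome $x$. There may be much freedom in choosing $\phi$, but often no choice is continuous. The density theorems for continuous functions ([4], [9]), under which the usual activations are all equally good, then do not apply.

Sontag ([13], [14]) proved that two hidden layers of thresholds invert every continuous map over compact subsets of its image. He also proved that one hidden layer does not, whether its units are thresholds or continuous sigmoids. Thresholds fail because a jump across part of a line must recur along the whole line, a principle that also underlies the work on decision regions in [5] and [3]. More recent separations between one and two hidden layers that hold for any number of units, such as those in [2] and [10], concern continuous activations and unbounded domains.

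These results do not say whether the fault lies with the architecture or with the activation. A general activation may be discontinuous everywhere, so there need be no jump to follow, and small irregularities in many directions may add up to large ones at chosen places. We are not aware of earlier work on this question.

Section 2 shows that such irregularities can be used to get around any obstruction concentrated at finitely many points. Section 3 shows that, under a nondegeneracy condition on $f$, they can do no more. Section 4 determines the dimensions in which the condition is generic. Section 5 gives the map that defeats thresholds, and Section 6 draws the consequences for control.

### 1.2 Basic Definitions

Throughout, $n\ge2$, the map $f:\mathbb R^m\to\mathbb R^n$ is continuous, and $\Omega\subseteq\mathbb R^n$ is open. As usual, $f$ is *proper* if preimages of compact sets are compact. A *net* is a map $\phi:\mathbb R^n\to\mathbb R^m$ of the form

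$$\phi(x)=w_0+\sum_{i=1}^k w_i\,\theta_i(b_i\cdot x-\tau_i),$$

with $w_i\in\mathbb R^m$, $b_i\in\mathbb R^n$, $\tau_i\in\mathbb R$, and $k$ arbitrary. It is a *$\theta$-net* if every $\theta_i$ equals $\theta$. It is a *measurable net* if the $\theta_i:\mathbb R\to\mathbb R$ are Lebesgue measurable. They may be unbounded and may differ from unit to unit, so direct connections from inputs to outputs are included.

A *punctured map* is a continuous map $\mathbb R^n\setminus\Pi\to\mathbb R^m$, where $\Pi$ is a finite set.

A map $\phi$ is an *$\varepsilon$-inverse on $C$* if

$$|f(\phi(x))-x|\le\varepsilon \tag{1}$$

at every $x\in C$ where $\phi$ is defined. A class of maps *inverts $f$ over $\Omega$* if it contains an $\varepsilon$-inverse on $C$ for every compact $C\subseteq\Omega$ and every $\varepsilon>0$. We add the word *essentially* when (1) is required only for almost all $x\in C$.

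The threshold $\mathcal H$ is $0$ on $(-\infty,0]$ and $1$ elsewhere. The activation that we propose agrees with it outside $(0,1)$:

$$\theta_*(t)=\begin{cases}0&\text{if } t\le0,\\[2pt] \dfrac1{2-\cos(\ln t)}&\text{if } 0<t<1,\\[6pt] 1&\text{if } t\ge1.\end{cases}$$

It takes values in $[0,1]$ and is continuous except at $0$.

## 2 Spiral Singularities

**Theorem 1** *If punctured maps invert $f$ over $\Omega$, then so do $\theta_*$-nets.*

Near a puncture, say the origin, an approximate inverse may be given the form $\gamma(x/|x|)$, where $\gamma$ is defined on the unit sphere $\mathbb S\subset\mathbb R^n$. Thresholds through the origin produce only patterns that are, almost everywhere, odd up to a constant. We shall instead let the pattern rotate endlessly as $x$ approaches the origin, which $\theta_*$ makes possible for every $\gamma$. Two lemmas prepare the proof.

Let $\mathcal N_d$ consist of the functions $\mathbb R^d\to\mathbb C$ whose real and imaginary parts are, on each compact set, uniform limits of scalar $\theta_*$-nets. These are linear spaces, closed under uniform limits and under composition with affine maps of the inputs.

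**Lemma 2.1** The space $\mathcal N_n$ contains:

1. Every continuous function.
2. The indicator function of the origin.
3. The function $F(\ln|x|,x/|x|)$, with any value at the origin, whenever $F$ is continuous on $(\mathbb R/2\pi\mathbb Z)\times\mathbb S$ and $\int_0^{2\pi}F(s,\omega)\,ds=0$ for all $\omega$.

*Proof.* Let $g$ be continuous on $\mathbb R$, and let $t_0<\dots<t_N$ have equal spacing $\delta$. On $[t_l,t_{l+1}]$, the net

$$g(t_0)+\sum_{j<N}\bigl(g(t_{j+1})-g(t_j)\bigr)\,\theta_*\bigl((t-t_j)/\delta\bigr)$$

is a convex combination of $g(t_l)$ and $g(t_{l+1})$. Hence $g\in\mathcal N_1$. So $\mathcal N_n$ contains all exponentials $e^{a\cdot x}$, and part 1 follows from the Stone-Weierstrass theorem.

For an integer $j$, let $e_j(t)=t^{\mathrm ij}$ if $t>0$ and $e_j(t)=0$ otherwise. Let $\Theta(t)=1/(2-\cos\ln t)$ if $t>0$ and $\Theta(t)=0$ otherwise. Since $\Theta-\theta_*$ is continuous, $\Theta\in\mathcal N_1$. The Fourier series of the Poisson kernel gives

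$$\frac1{2\pi}\int_0^{2\pi}\Theta(e^st)\,e^{-\mathrm ijs}\,ds=\frac{(2-\sqrt3)^{|j|}}{\sqrt3}\,e_j(t).$$

The integrand is Lipschitz in $s$, uniformly in $t$, so its Riemann sums converge uniformly. Thus every $e_j$ is in $\mathcal N_1$, including $e_0=\mathcal H$.

Next let $Y$ be a spherical harmonic of degree $l$, and consider

$$I(x)=\int_{\mathbb S}e_j(a\cdot x)\,Y(a)\,da .$$

We claim that $I\in\mathcal N_n$. Partition $\mathbb S$ into finitely many Borel sets $D_\nu$ of diameter at most $\delta<1$, pick $a_\nu\in D_\nu$, and compare $I(x)$ with $\sum_\nu e_j(a_\nu\cdot x)\int_{D_\nu}Y$. Both vanish at $0$, and both are multiplied by $\lambda^{\mathrm ij}$ when $x$ is multiplied by $\lambda>0$, so we may take $|x|=1$. If $a\in D_\nu$ and $|a\cdot x|\ge2\sqrt\delta$, then

$$|e_j(a\cdot x)-e_j(a_\nu\cdot x)|\le|j|\sqrt\delta .$$

The remaining $a$ form a band of measure $O(\sqrt\delta)$, on which this difference is at most $2$. The sums therefore converge uniformly, proving the claim. For $j=0$ and $Y=1$, the function $I$ is a nonzero constant off the origin, which gives part 2.

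We now use the Funk-Hecke theorem, combined with Rodrigues' formula ([7], Chapter 3). For bounded measurable $g$ and $\omega\in\mathbb S$, it states that

$$\int_{\mathbb S}g(a\cdot\omega)Y(a)\,da=c_{n,l}\,Y(\omega)\int_{-1}^1g(t)\Bigl(-\frac d{dt}\Bigr)^l(1-t^2)^{l+\frac{n-3}2}\,dt,$$

where $c_{n,l}>0$. Hence $I(x)=c_{n,l}\,A(\mathrm ij)\,|x|^{\mathrm ij}\,Y(x/|x|)$ for $x\neq0$, where

$$A(z)=\int_0^1t^z\Bigl(-\frac d{dt}\Bigr)^l(1-t^2)^{l+\frac{n-3}2}\,dt .$$

For $\operatorname{Re}z>l$, integrating by parts $l$ times gives

$$A(z)=z(z-1)\cdots(z-l+1)\,\frac{\Gamma\bigl(\frac{z-l+1}2\bigr)\,\Gamma\bigl(l+\frac{n-1}2\bigr)}{2\,\Gamma\bigl(\frac{z+l+n}2\bigr)} . \tag{2}$$

By analytic continuation, this holds for $\operatorname{Re}z>-1$. The right side has only real zeros, so $A(\mathrm ij)\ne0$ if $j\ne0$. Therefore $|x|^{\mathrm ij}Y(x/|x|)$ lies in $\mathcal N_n$ for every $Y$ and every $j\ne0$.

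Finally, any $F$ as in part 3 is a uniform limit of linear combinations of the functions $e^{\mathrm ijs}Y(\omega)$. Subtracting from each combination its mean in $s$ removes the terms with $j=0$ and leaves the limit unchanged. The value at the origin is adjusted by part 2. ∎

Multipliers such as (2) are classical in integral geometry; see [12]. Their zeros at integer exponents cause the parity restrictions familiar for homogeneous threshold and rectifier nets ([1]). What matters here is that an imaginary exponent avoids all the zeros while keeping the activation bounded. Uniformly convergent Riemann sums over directions were used for another purpose in [10].

**Lemma 2.2** Let $\gamma:\mathbb S\to\mathbb R^m$ be continuous and let $\delta>0$. There is a continuous $2\pi$-periodic path $R:\mathbb R\to SO(n)$, with $R(0)$ the identity, such that

$$\tilde\gamma(x):=\gamma\bigl(R(\ln|x|)\,x/|x|\bigr),$$

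with any value at the origin, is uniformly within $\delta$ of a map whose coordinates lie in $\mathcal N_n$.

*Proof.* Since $SO(n)$ acts transitively on $\mathbb S$, the Haar average $c=\int\gamma(R\omega)\,dR$ does not depend on $\omega$. By uniform continuity, some finite convex combination $\sum\lambda_\nu\gamma(R_\nu\omega)$ is within $\delta/2$ of $c$ for all $\omega$. As $SO(n)$ is path connected, there is a loop based at the identity that rests at each $R_\nu$ for a fraction $(1-\beta)\lambda_\nu$ of its period. For small $\beta>0$, the mean

$$M(\omega)=\frac1{2\pi}\int_0^{2\pi}\gamma(R(s)\omega)\,ds$$

is then within $\delta$ of $c$ for all $\omega$. Apply Lemma 2.1 to the coordinates of $\gamma(R(s)\omega)-M(\omega)$, and add the constant $c$. ∎

Realizing an average by a loop that rests at chosen points is a device from convex integration ([8]). For $n=2$ one may simply take $R(s)$ to be rotation by the angle $s$, and then $\tilde\gamma$ is constant along logarithmic spirals.

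*Proof of Theorem 1.* Fix $C$ and $\varepsilon$. Let $C'\subseteq\Omega$ be a compact neighborhood of $C$, and let $\psi$ be a punctured $\varepsilon/3$-inverse on $C'$, with punctures $\Pi$. Choose $r<\varepsilon/6$ so that the closed balls of radius $r$ about the points of $\Pi$ are disjoint, and $C'$ contains the closed $2r$-neighborhood of $C$.

For $p\in\Pi$, apply Lemma 2.2 to $\gamma_p(\omega)=\psi(p+r\omega)$, taking $\tilde\gamma_p(0)$ to be one of the values of $\gamma_p$. Define $\psi_1(x)=\tilde\gamma_p((x-p)/r)$ on the ball about $p$, and $\psi_1=\psi$ outside the balls. The definitions agree on the boundary spheres, so

$$\psi_1(x)-\sum_{p\in\Pi}\tilde\gamma_p((x-p)/r)$$

is continuous on all of $\mathbb R^n$. Hence some $\theta_*$-net $\phi$ is within $(|\Pi|+1)\delta$ of $\psi_1$ on $C$.

For each $x\in C$ we have $\psi_1(x)=\psi(x')$, where $|x'-x|\le2r$ and $x'$ lies in $C'$ but outside the open balls. So $\psi_1$ is a $2\varepsilon/3$-inverse on $C$, and $\psi_1(C)$ lies in a compact set independent of $\delta$. By uniform continuity of $f$ near that set, $\phi$ is an $\varepsilon$-inverse on $C$ when $\delta$ is small. ∎

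**Corollary 2.3** Let $f:\mathbb R^m\to\mathbb R^2$ be proper, with $f^{-1}(x)$ nonempty and connected for every $x\in\Omega$. Then $\theta_*$-nets invert $f$ over $\Omega$.

*Proof.* A proper map is closed. Since the fibers are connected, the preimage of a connected open subset of $\Omega$ is connected, and hence, being open, path connected. Cover $C$ by finitely many squares of a fine grid, all inside $\Omega$. Send each vertex to one of its preimages. Send each edge to a path joining the two chosen points within the preimage of a thin convex neighborhood of that edge. Extend to each square minus its center by radial projection, and to the rest of the plane by Tietze's theorem. This gives a punctured $\varepsilon$-inverse on $C$, and Theorem 1 applies. ∎

## 3 Arbitrary Activations

A converse to Theorem 1 must exclude maps for which one fixed jump is admissible along an entire line, since a single threshold can make such a jump. We therefore consider the following property.

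(L) There is no pair consisting of a line $\ell$ that meets $\Omega$ and a vector $v\ne0$ such that the equations $f(u)=f(u+v)=x$ have a solution $u$ for every $x\in\ell\cap\Omega$.

For example, (L) holds if each point of $\Omega$ outside some compact subset has only one preimage. Section 4 gives many other cases.

**Theorem 2** *Let $f$ be proper and satisfy (L) over $\Omega$. The following are equivalent:*

1. *Measurable nets essentially invert $f$ over $\Omega$.*
2. *$\theta_*$-nets invert $f$ over $\Omega$.*
3. *Punctured maps invert $f$ over $\Omega$.*

Only the implication from 1 to 3 remains to be shown. We first replace the activations by functions that are locally constant on dense open sets. We then use (L) to confine the large discontinuities to a totally disconnected set, and finally reduce that set to finitely many points. The map $f$ is assumed proper for the rest of this section.

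The first step rests on the fact that dense measurable irregularities in different directions cannot be coordinated. Call a measurable set $E\subseteq\mathbb R$ *thick* in an open set $J$ if it has positive measure in every open subinterval of $J$.

**Lemma 3.1** Let $a_1,\dots,a_k$ be pairwise nonparallel unit vectors, let $B\subseteq\mathbb R^n$ be an open ball, and let $E_i$ be thick in the interval $a_i\cdot B$. Then the set of $x\in B$ with $a_i\cdot x\in E_i$ for all $i$ has positive measure.

*Proof.* After discarding null sets, we may assume that each point of $E_i$ is a density point of $E_i$. Any $x$ in the set in question is then a density point of each cylinder $\{y:a_i\cdot y\in E_i\}$, and so of their intersection. It is thus enough to find one such $x$.

The condition for $i=1$ can certainly be met. Suppose that $x\in B$ meets the conditions for $i\le j$, where $j<k$. Choose a unit vector $e$ with $a_{j+1}\cdot e=0$ and $a_i\cdot e\ne0$ for $i\le j$. This is possible because $a_{j+1}^\perp$ is not a finite union of proper subspaces. Put

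$$\mu(y)=\int_{-r}^{r}\prod_{i\le j}1_{E_i}(a_i\cdot y+s\,a_i\cdot e)\,ds .$$

Fix $r$ so small that the ball of radius $2r$ about $x$ lies in $B$ and, using the density property, $\mu(x)>0$. Translation is continuous in $L^1$, so $\mu$ is continuous. Since $E_{j+1}$ is dense in $a_{j+1}\cdot B$, there is a $y$ with $|y-x|<r$, $\mu(y)>0$, and $a_{j+1}\cdot y\in E_{j+1}$. Some point $y+se$ with $|s|<r$ then meets the conditions for $i\le j+1$. ∎

A *staircase sum* is a map

$$h(x)=\sum_{i=1}^kh_i(a_i\cdot x),$$

where the $a_i$ are pairwise nonparallel unit vectors and each $h_i:O_i\to\mathbb R^m$ is locally constant on a dense open set $O_i\subseteq\mathbb R$. Its domain is the dense open set $X=\{x:a_i\cdot x\in O_i\text{ for all }i\}$. The complements of the $O_i$ may be Cantor sets of positive measure.

**Lemma 3.2** If a measurable net $\phi$ satisfies (1) almost everywhere on a bounded open set $V$, then some staircase sum is a $2\varepsilon$-inverse on $V$.

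*Proof.* Collecting units with parallel weights, write $\phi(x)=\sum_{i=1}^kg_i(a_i\cdot x)$, with pairwise nonparallel unit vectors $a_i$ and measurable $g_i$. Almost all values of $\phi$ on $V$ lie in the compact set $A=\{u:\operatorname{dist}(f(u),V)\le\varepsilon\}$.

We first check that each $g_i$, say $g_1$, is locally essentially bounded on $a_1\cdot V$. Let $V$ contain the ball of radius $2r$ about $x_0$. Choose a unit vector $e$ orthogonal to $a_1$ and to no other $a_i$. Take $M$ so large that, for each $i\ge2$, the set of $t$ with $|t-a_i\cdot x_0|<2r$ and $|g_i(t)|>M$ has measure less than $r|a_i\cdot e|/k$. Then, for every $y$ with $|y-x_0|<r$, the inequalities

$$|g_i(a_i\cdot(y+se))|\le M\qquad(i\ge2)$$

hold simultaneously for a set of $s\in(-r,r)$ of measure at least $r$. By Fubini's theorem, for almost every such $y$ one of these $s$ also has $\phi(y+se)\in A$. This gives $|g_1(a_1\cdot y)|\le\max_{u\in A}|u|+kM$, as claimed.

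Choose $\delta>0$ so that $|f(u)-f(u')|\le\varepsilon$ whenever $u\in A$ and $|u-u'|\le\delta$. Call an open interval $J\subseteq a_i\cdot V$ *good* if, for some $c_J\in\mathbb R^m$, the set $\{t:|g_i(t)-c_J|<\delta/k\}$ is thick in $J$.

Every open interval in $a_i\cdot V$ contains a good one. Indeed, it has a subinterval on which $g_i$ is essentially bounded, and this subinterval is covered, up to a null set, by finitely many sets $\{|g_i-c|<\delta/k\}$. If none were thick in any smaller interval, we could pass to nested intervals in which they are null one after another, which is absurd.

Take a maximal disjoint family of good intervals, and let $h_i=c_J$ on each member $J$. Set $h_i=0$ outside the closure of $a_i\cdot V$. This defines a staircase sum $h$.

Let $x\in V\cap X$. Lemma 3.1, applied to small balls about $x$, gives points $x'$ arbitrarily near $x$ at which (1) holds and $|g_i(a_i\cdot x')-h_i(a_i\cdot x)|<\delta/k$ for all $i$. Then $|\phi(x')-h(x)|<\delta$, so $|f(h(x))-x'|\le2\varepsilon$. Let $x'\to x$. ∎

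For a staircase sum $h$, let $K(x)$ be the set of all limits of sequences $h(y_j)$ with $y_j\in X$ and $y_j\to x$. Suppose that $h$ is an $\varepsilon$-inverse on a bounded open set $V$. Then $h$ is bounded there. So, for $x\in V$, the set $K(x)$ is nonempty and compact, and its elements $u$ satisfy $|f(u)-x|\le\varepsilon$. Moreover $K$ is upper semicontinuous on $V$: any neighborhood of $K(x)$ contains $K(y)$ for all $y$ near $x$.

The *vertex set* $S$ of $h$ consists of the points $x$ for which the vectors $a_i$ with $a_i\cdot x\notin O_i$ span $\mathbb R^n$. It is closed and disjoint from $X$.

**Lemma 3.3** Assume (L). Let $U$ be open with compact closure in $\Omega$, and let $\eta>0$. There are an $\varepsilon>0$ and an open $V\supseteq\overline U$, with compact closure in $\Omega$, having the following property. If a staircase sum $h$ is an $\varepsilon$-inverse on $V$, then there is a continuous $\eta$-inverse $g:U\setminus S\to\mathbb R^m$ such that

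$$|g(y)-u|\le\eta\quad\text{for all }y\in U\setminus S\text{ and }u\in K(y). \tag{3}$$

*Proof.* We begin with a fact valid for any staircase sum. *If $x\notin S$, there is a unit vector $e$ such that $K(x+te)$ is a translate of $K(x)$ for a dense set of $t\in\mathbb R$.*

To see this, take $e$ orthogonal to all $a_i$ with $a_i\cdot x\notin O_i$, and let $J=\{i:a_i\cdot e\ne0\}$. The numbers $t$ such that $a_i\cdot(x+te)\in O_i$ for all $i\in J$ form a dense open set containing $0$. Fix such a $t$. The terms of $h$ with $i\in J$ are constant near $x$ and near $x+te$, while the other terms are invariant under translation by $te$. So, for $y$ near $x$, we have $y\in X$ exactly when $y+te\in X$, and $h(y+te)-h(y)$ is constant. The fact follows.

Choose $\kappa\in(0,\eta/2)$ so that $|f(u)-f(u')|\le\eta/2$ whenever $\operatorname{dist}(f(u),U)\le\eta$ and $|u-u'|\le2\kappa$. We claim that $V$ and $\varepsilon\le\eta/2$ can be chosen so that every $h$ as in the statement satisfies

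$$\operatorname{diam}K(x)\le\kappa\quad\text{for all }x\in U\setminus S. \tag{4}$$

Suppose not. Exhaust $\Omega$ by increasing open sets $V_j\supseteq\overline U$ with compact closures in $\Omega$. For each large $j$ there is a staircase sum that is a $1/j$-inverse on $V_j$, and a point $x_j\in U$ outside its vertex set, such that two elements of the corresponding set $K_j(x_j)$ differ by a vector $v_j$ with $|v_j|>\kappa$. Let $e_j$ be the direction given by the fact above. The $v_j$ are bounded, by properness, so we may assume that $x_j\to x_0\in\Omega$, $e_j\to e$, and $v_j\to v\ne0$.

Let $y=x_0+te$ be any point of the limiting line that lies in $\Omega$. There are $t_j\to t$ such that $K_j(x_j+t_je_j)$ contains a pair $u_j$, $u_j+v_j$. For large $j$ the point $x_j+t_je_j$ lies in $V_j$, so $f(u_j)$ and $f(u_j+v_j)$ both tend to $y$. By properness the $u_j$ have a limit point $u$, and $f(u)=f(u+v)=y$. This contradicts (L), and proves (4).

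For each $x\in U\setminus S$, pick $u_x\in K(x)$. By (4) and upper semicontinuity, $x$ has a neighborhood on which every element of every $K(y)$ is within $2\kappa$ of $u_x$. Let $g=\sum\chi_xu_x$, for a locally finite partition of unity on $U\setminus S$ subordinate to these neighborhoods. Then $|g(y)-u|\le2\kappa$ for all $u\in K(y)$. This gives (3), and also $|f(g(y))-y|\le\eta/2+\varepsilon\le\eta$. ∎

The last lemma is a form of the tameness of finite unions of product Cantor sets (compare [11]). We include the short argument.

**Lemma 3.4** Let $S$ be the vertex set of a staircase sum, let $C$ be compact, and let $\delta>0$. There are a finite set $\Pi$ and a continuous map $\rho:C\setminus\Pi\to\mathbb R^n\setminus S$ with $|\rho(x)-x|<\delta$ for all $x$.

*Proof.* Cover $C$ by finitely many cubes of a grid, each of diameter less than $\delta/2$. Let $\Pi$ be the set of their centers and $Y$ the union of their boundaries. Radial projection in each cube maps $C\setminus\Pi$ continuously into $Y$. It therefore suffices to move $Y$ off $S$ by a homeomorphism of $\mathbb R^n$ that displaces points by less than $\delta/2$.

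The set $S$ is a finite union of closed sets

$$S_I=\{x:a_i\cdot x\notin O_i\text{ for all }i\in I\},$$

where $\{a_i:i\in I\}$ is a basis. We show that any compact nowhere dense set $Y'$ can be moved off one $S_I$ by an arbitrarily small homeomorphism.

Cut $\mathbb R^n$ into small closed parallelepipeds by a locally finite family of hyperplanes $a_i\cdot x=t$, with $i\in I$ and $t\in O_i$. Their boundaries miss $S_I$. In each parallelepiped $B$, choose an interior point $p\notin Y'$, and write $B_\lambda=p+\lambda(B-p)$. There are $\lambda,\lambda'\in(0,1)$ such that $B_\lambda$ misses $Y'$ and $B_{\lambda'}$ contains $S_I\cap B$. A radial homeomorphism of $B$ that fixes its boundary and maps $B_\lambda$ onto $B_{\lambda'}$ moves $Y'\cap B$ off $S_I$. These maps fit together to give the desired homeomorphism.

Apply this to the sets $S_I$ in turn. The image of $Y$ stays compact and nowhere dense. Each displacement can be taken smaller than the distance from that image to the sets already cleared, and the total can be kept below $\delta/2$. ∎

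*Proof of Theorem 2.* Assume 1, and fix $C$ and $\varepsilon$. Choose $\delta<\varepsilon/2$ so that the open $\delta$-neighborhood $U$ of $C$ has compact closure in $\Omega$. Apply Lemma 3.3 with $\eta=\varepsilon/2$. By assumption and Lemma 3.2, a staircase sum of the required accuracy exists, so we obtain a continuous $\varepsilon/2$-inverse $g$ on $U\setminus S$. With $\rho$ as in Lemma 3.4, the map $g\circ\rho$ is a continuous $\varepsilon$-inverse on $C\setminus\Pi$. Tietze's theorem extends it to $\mathbb R^n\setminus\Pi$. ∎

**Corollary 3.5** Measurable nets do not essentially invert either of the following over its target space:

1. Any complex polynomial $f:\mathbb C\to\mathbb C$ of degree $d\ge2$.
2. The Hopf map $f:\mathbb C^2\to\mathbb C\times\mathbb R$, $\ f(z,w)=(2z\bar w,\ |z|^2-|w|^2)$.

*Proof.* Both maps are proper. In the first case, $f(u+v)-f(u)$ has finitely many zeros for each $v\ne0$, so (L) holds. Let $\psi$ be a punctured $1$-inverse on a large disc, and restrict it to a large circle that avoids the punctures. There $f\circ\psi$ winds once around $0$. But $|\psi|$ is large on the circle, so $f\circ\psi$ has the same winding number as $\psi^d$, which is a multiple of $d$.

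In the second case the fibers are the orbits $\{e^{\mathrm it}u\}$, and $f(\lambda u)=|\lambda|^2f(u)$. If $f(u)=f(u+v)$ with $v\ne0$, then $v$ is a complex multiple of $u$, so $f(u)$ lies on the ray through $f(v)$. No line is contained in a ray, so (L) holds. Let $\psi$ be a punctured $1/2$-inverse on the ball of radius $2$, and take a sphere about $0$, of radius between $1$ and $2$, that avoids the punctures. On this sphere, $f\circ\psi$ is homotopic in $\mathbb R^3\setminus\{0\}$ to the inclusion. It also factors through $\mathbb R^4\setminus\{0\}$, in which every map of a 2-sphere is null-homotopic. This is a contradiction. ∎

Rescaling the case $f(u)=u^2$, we obtain an absolute constant $\varepsilon_0>0$ such that

$$\operatorname*{ess\,sup}_{|x|\le1}\,|\phi(x)^2-x|>\varepsilon_0 \tag{5}$$

for every measurable net $\phi:\mathbb C\to\mathbb C$, of any size. The Hopf map shows that Corollary 2.3 does not extend to three dimensions.

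## 4 Generic Maps

The equivalences of Theorem 2 hold generically exactly when $m<2n$.

**Theorem 3** *(a) Let $m<2n$, and let $f$ be proper and of class $C^1$. For almost every polynomial map $Q:\mathbb R^m\to\mathbb R^n$ of degree less than $8n$, the proper map $f_Q(u)=f(u)+e^{-|u|^2}Q(u)$ satisfies (L) over every open set.*

*(b) Let $m\ge2n$. There are a proper polynomial map $f_0$ and a ball $\Omega$ such that every $f$ sufficiently close to $f_0$ in the uniform $C^1$ norm is inverted over $\Omega$ by $\theta_*$-nets, but not by punctured maps.*

*Proof.* Part (a) is a dimension count of the kind used in multijet transversality ([6]). Let $r=4n$, and let $\mathcal Q$ be the space of polynomial maps in the statement. If (L) fails for $f_Q$ over some open set, there are $x_0$, $e\ne0$, $v\ne0$, and $u_1,\dots,u_r$ such that

$$f_Q(u_j)=f_Q(u_j+v)=x_0+je,\qquad j=1,\dots,r. \tag{6}$$

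The $2r$ points $u_j$, $u_j+v$ are then distinct. Polynomials of degree less than $2r$ take arbitrary values at $2r$ distinct points. So, on the open set of tuples $(Q,u_1,\dots,u_r,v,x_0,e)$ where these points are distinct, the $2rn$ scalar equations (6) have independent differentials. Their solutions form a $C^1$ manifold of dimension

$$\dim\mathcal Q+m+2n-r(2n-m)<\dim\mathcal Q,$$

whose projection to $\mathcal Q$ has measure zero.

For part (b), write $u=(y,w)$ with $y\in\mathbb R^{n-1}$ and $w\in\mathbb R^{m-n+1}$, so that $w$ has at least $n+1$ coordinates. Put $w'=(w_1,\dots,w_{n-1})$ and $c(t)=t^3-3t$. Let $\Omega$ be the ball of radius $4$ about the origin, and let

$$f_0(y,w)=\bigl(y+|w|^2w',\ c(|w|^2-10)\bigr).$$

Suppose that $|f-f_0|<1/2$ everywhere, and that $\psi$ is a punctured $1/2$-inverse of $f$ on the ball of radius $7/2$. Choose a segment $\{x'\}\times[-3,3]$ in this ball that avoids the punctures, and let $t(s)$ be the value of $|w|^2-10$ at $\psi(x',s)$. Then $t$ is continuous and $|c(t(s))-s|<1$, so $t(-3)<-2$ and $t(3)>2$. Hence there are $s_1<s_2$ with $t(s_1)=-1$ and $t(s_2)=1$. Since $c(-1)=2$ and $c(1)=-2$, this forces $s_1>1$ and $s_2<-1$, a contradiction.

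It remains to invert $f$ by nets. Let $v$ be the vector whose only nonzero coordinate is $w_{n+1}=3$, and put $F(u)=(f(u),f(u+v))$. For $f=f_0$, this map has a smooth right inverse $G$ on the set of points $((\xi,\alpha),(\zeta,\beta))$ with $|\zeta-\xi|<1$, $-5<\alpha<1$, and $-1<\beta<5$. To define it, solve $c(A-10)=\alpha$ with $A\in(7,9)$ and $c(B-10)=\beta$ with $B\in(11,13)$. Then set

$$w'=\frac{\zeta-\xi}{B-A},\qquad w_{n+1}=\frac{B-A-9}6,\qquad w_n=\sqrt{A-|w'|^2-w_{n+1}^2},\qquad y=\xi-Aw',$$

with any remaining coordinates zero. The domain of $G$ contains the compact set of points

$$T(x)=\bigl((x',\min(x_n,0)),\ (x',\max(x_n,0))\bigr),\qquad x=(x',x_n)\in\overline\Omega .$$

For $f$ close to $f_0$, the map $F\circ G$ is $C^1$-close to the identity on a fixed neighborhood of this set. The contraction principle gives a continuous solution $z(x)$ of $F(G(z))=T(x)$. Then

$$G(z(x))+\mathcal H(x_n)\,v$$

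is an exact right inverse of $f$ on $\overline\Omega$. It is a uniform limit of $\theta_*$-nets, since the first term is continuous and $\mathcal H\in\mathcal N_1$. ∎

## 5 Comparison with Thresholds

We next show that $\mathcal H$ cannot replace $\theta_*$ in Theorems 1 and 2. A function is *regulated* if it has finite one-sided limits everywhere. All continuous activations and all monotone ones are regulated.

**Theorem 4** *Let $q(u)=u_1^4+u_2^2+u_1-1$, and define $f:\mathbb R^2\to\mathbb R^2$ by $f(u)=q(u)\,u$. Then $\theta_*$-nets invert $f$ over $\mathbb R^2$, but nets with regulated activations do not, even essentially.*

*Proof.* The function $q$ is convex, tends to infinity with $|u|$, and is negative at $0$. So $D=\{q\le0\}$ is a compact convex neighborhood of $0$, and $q$ increases strictly along each ray from $0$ once the ray leaves $D$. Thus $f$ is proper and maps the exterior of $D$ bijectively onto $\mathbb R^2\setminus\{0\}$. The inverse is continuous, by invariance of domain, and Theorem 1 gives the first assertion. Points outside $f(D)$ have only one preimage, so (L) holds.

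Suppose that regulated nets essentially invert $f$. On compact intervals, regulated functions are uniform limits of step functions. Hence $f$ is inverted by staircase sums for which the sets $\mathbb R\setminus O_i$ are finite. For such a sum $h$, the vertex set $S$ is finite. Moreover, for every $p$, the expression $h(p+y)+h(p-y)$ is constant for small $y$ where defined, because this is true of each term. Thus *every $K(p)$ has a center of symmetry.* We shall deduce that $\partial D$ has one too.

Let $\delta>0$ be so small that the closed $\delta$-neighborhoods of $0$ and of $\partial D$ are disjoint. Since $f^{-1}(0)=\{0\}\cup\partial D$, there is an $\eta<\min(\delta,1/3)$ such that every $u$ with $|f(u)|\le4\eta$ lies in one of these neighborhoods. Let $M=\max_D|f|$, let $U$ be the open disc of radius $M+2$, and obtain $h$ and $g$ from Lemma 3.3. Choose $r\in(2\eta,3\eta)$ so that the circle $|x|=r$ misses $S$.

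On the connected set $\{x\in U:|x|>2\eta\}\setminus S$ we have $f(g(x))\ne0$, so $q(g(x))$ has constant sign. The sign is positive, because $g(x)\notin D$ when $|x|>M+1$. On the circle $|x|=r$, therefore, $g(x)$ lies outside $D$ and is a positive multiple of $f(g(x))$. In particular it winds once around $0$.

On the connected set $\{|x|\le r\}\setminus S$ we have $|f(g(x))|\le4\eta$. So $g$ stays in one of the two neighborhoods, and its boundary values show that this is the neighborhood of $\partial D$. By additivity of winding numbers, there is a $p\in S$ with $|p|<r$ such that $g$ has nonzero winding number on all small circles about $p$.

The image of a sufficiently small such circle meets every ray from $0$ and lies within $\delta$ of $\partial D$. It also lies within $2\eta$ of $K(p)$, by (3) and upper semicontinuity. Conversely, (3) shows that $K(p)$ lies within $\eta+\delta$ of $\partial D$. Each ray meets $\partial D$ exactly once, so as $\delta\to0$ the sets $K(p)$ obtained in this way converge to $\partial D$ in the Hausdorff metric. Hence $\partial D$, and with it $D$, has a center of symmetry.

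The vertical chord of $D$ at $u_1=t$ has length $2\sqrt{1-t-t^4}$. Symmetry would therefore make $(t_0+s)^4+(t_0+s)$ an even polynomial in $s$ for some $t_0$. This requires both $4t_0=0$ and $4t_0^3+1=0$, which is impossible. ∎

## 6 Feedback Stabilization

The systems considered in [13] and [14] have the form $x^+=P(x,u)$, with $P$ smooth and $P(0,0)=0$. They are assumed to be locally stabilizable by linear feedback, and every state can be driven asymptotically to the origin. Call such systems *admissible*. A feedback law *stabilizes* a set $C$ if it makes the origin asymptotically stable, with $C$ in the domain of attraction. Sontag proved that two hidden layers of thresholds, with direct connections, stabilize every compact set for every admissible system. For one hidden layer we obtain the following.

**Theorem 5** *There is an admissible system with $n=m=2$ for which no measurable net stabilizes the unit disc. There is another for which $\theta_*$-nets stabilize every compact set, while some disc is not stabilized by any net with regulated activations.*

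*Proof.* Following the idea of [14], we use a system that stands still unless the control solves a prescribed problem. Let $f:\mathbb R^2\to\mathbb R^2$ be smooth and onto, with $f(0)=0$. Let $\alpha$ be a smooth function equal to $0$ on $[0,\varepsilon/2]$ and to $1$ on $[\varepsilon,\infty)$, and set

$$P(x,u)=\alpha(|f(u)-x|)\,x .$$

Every state can be sent to $0$ in one step, and the zero feedback does this for all states near $0$. So the system is admissible.

If $\phi$ stabilizes $C$, then no nonzero point of $C$ is fixed by the closed loop, so $\phi$ is an $\varepsilon$-inverse on $C\setminus\{0\}$. Conversely, an $\varepsilon/2$-inverse on a disc about the origin sends that disc to $0$ in one step, and so stabilizes it.

For the first system, take $f(u)=u^2$ and $\varepsilon=\varepsilon_0$ as in (5). For the second, take $f$ from Theorem 4, together with a disc and an $\varepsilon$ for which no regulated net satisfies (1) almost everywhere. ∎

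Two questions are left open. Measurability is used in Lemmas 3.1 and 3.2, and we have not proved Theorem 2 for nonmeasurable activations. Also, when (L) fails, Theorem 3(b) shows that punctured maps need no longer describe what nets can do, and we do not know whether $\theta_*$ remains a best activation for all such maps.
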